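# Beyond Timescale Mismatch: Nesterov Momentum Closes Adam's Spiky Wedge

Claude

*Autonomous unpublished manuscript*

## Abstract

On a superquadratic loss $|x|^n$, Adam spikes in a wedge of the $(\beta_1,\beta_2)$ plane, and this wedge has been attributed to a mismatch between its two memory timescales. We ask whether the wedge survives when both moving averages are kept and only the readout of the momentum changes. It does not. For $\beta_2$ above an explicit threshold and every $\beta_1$, Adam with Nesterov momentum (NAdam) never reaches its stability threshold if its first step is small. Throughout the corresponding part of the wedge, it converges exponentially. We compute the asymptotic sharpness of this new phase, including its constant. For even $n$, we show that an extrapolation weight of order $1-\beta_2$ is necessary and sufficient to create the phase. The sharpness bound extends to core–wall landscapes in any dimension, where the wall adds only $O(1-\beta_2)$ to the sharpness until the quadratic core itself nears instability or the preconditioner becomes ill-conditioned.

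## 1 Introduction

| Landscape | Adam, as observed by Tang et al. (2026) | NAdam, as proved here |
|---|---|---|
| Power law, $n>2$ | Spikes for $C_R\delta\le\gamma\le C_L\delta$ | For small $\gamma$, no threshold crossing at any $\delta$, and exponential convergence across the wedge |
| Core–wall | Spike onset is tied to the wall | The wall adds $O(\gamma)$ to the sharpness until the core nears instability |
| Quadratic | Crossings below $\gamma\simeq15.6\,\delta^{3.07}$ | A constant-loss two-cycle is locally attracting for all $\delta$ and all $\gamma\le2/5$ |

*Table 1: Overview in terms of $\delta=1-\beta_1$ and $\gamma=1-\beta_2$.*

Adam (Kingma and Ba, 2015) often interrupts a long descent with a sudden rise in the loss. While gradients are small, the second moment decays and the effective learning rate grows. The preconditioned curvature can then pass the threshold of local stability (Cohen et al., 2022). How often this happens depends strongly on the two momentum parameters (Ma et al., 2022).

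Tang, Chen and Liu (2026) mapped this dependence. On $L(x)=|x|^n/n$ with $n>2$, they found repeated threshold crossings in the wedge

$$C_R\,\delta\le\gamma\le C_L\,\delta,\qquad C_R=\frac{2(n-2)}n,\qquad C_L=\frac{12(n-2)}{3n-4},\tag{1}$$

where $C_L$ is an empirical fit. They linked the wedge to network training through *core–wall landscapes*, in which a narrow quadratic core is surrounded by a superquadratic wall. Their explanation rests on the wall exponent and the two memory timescales.

**We ask whether these ingredients determine the wedge.** NAdam (Dozat, 2016) provides a controlled test, because it uses the same two moving averages and differs only in extrapolating the first. We find that the wedge depends on one more property of Adam: its Jacobian determinant does not depend on curvature. Extrapolation damps an oscillation more strongly as it climbs the wall, and this stops the oscillation far below the threshold.

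The closest guarantees are those of Bai et al. (2026) and Tang et al. They give local exponential convergence of Adam when

$$b:=\beta_1\beta_2^{-1/C_R}<1,$$

which is the region below the wedge. Bai et al. also give an explicit basin of attraction when there is no momentum. Our bounds for NAdam start from zero moments, have explicit constants, and extend past $b=1$.

Our contributions are threefold. First, we bound the sharpness that a wall can generate under NAdam, uniformly in $\beta_1$, and deduce that the wedge closes. Second, we compute the sharpness of the phase that replaces it and the order of the least extrapolation needed. Third, we show that with a quadratic core, NAdam's two-cycle loses stability along a parabola in $(\delta,\gamma)$.

## 2 Extrapolated Adam and its phase volume

Let $0<\beta_1,\beta_2<1$, $0\le\rho\le\beta_1$ and $\epsilon\ge0$. With $g_t=\nabla L(x_t)$ and coordinatewise operations, consider

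$$m_t=\beta_1m_{t-1}+\delta g_t,\qquad v_t=\beta_2v_{t-1}+\gamma g_t^2,\qquad x_{t+1}=x_t-\eta\,\frac{m_t+\rho(m_t-m_{t-1})}{\sqrt{v_t}+\epsilon}.$$

Adam is $\rho=0$. NAdam is $\rho=\beta_1$, for which the numerator is $\beta_1m_t+\delta g_t$. The family reparametrizes the quasi-hyperbolic numerator of Ma and Yarats (2019). We omit bias correction, as the analyses above do, and assume $v_0>0$. "Almost every" refers to Lebesgue measure on the initial states $(x_0,m_{-1},v_{-1})$.

Write $\beta=\beta_1$ and set

$$p_t=\frac{m_t}\delta,\qquad D_t=\operatorname{diag}\frac{\eta\delta}{\sqrt{v_t}+\epsilon},\qquad h_t=\lambda_{\min}(D_t),\qquad r=\beta_2^{-1/2}.$$

Then

$$p_t=\beta p_{t-1}+g_t,\qquad x_{t+1}=x_t-D_t\Big[\Big(1-\frac{\rho\delta}\beta\Big)p_t+\frac\rho\beta g_t\Big],\qquad D_t\preceq rD_{t-1}.\tag{2}$$

The sharpness is $k_t=\lambda_{\max}(D_t\nabla^2L(x_t))$. For $n>2$ we also use

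$$a=\frac1{n-2},\qquad \alpha=\frac n{n-2},\qquad q=r^{-a},\qquad \Gamma=r^\alpha-1.$$

Thus $b=\beta/q^n$, and $\Gamma\sim\gamma/C_R$ as $\gamma\to0$.

**Lemma 1 (Local stability condition).** *With the preconditioner and a positive definite Hessian frozen, (2) is asymptotically stable exactly when*
$$S_t:=k_t/k_c<1,\qquad k_c=\frac{2(1+\beta)}{1+2\rho}.$$

*Proof.* A mode with preconditioned curvature $k$ has characteristic polynomial $z^2-(1+\beta-(1+\rho)k)z+\beta-\rho k$. Its Jury conditions reduce to $0<k<k_c$. ∎

This calculation is standard (Cohen et al., 2021, 2022). Since $k_c>4/3$, a bound $k_t<1$ gives $S_t<3/4$. Following Tang et al., we identify spikes by crossings of $S_t=1$. A trajectory *settles* if it converges to the minimizer and $S_t\le1$ for all large $t$.

**Lemma 2 (Phase-volume obstruction).** *Let $L(x)=|x|^n/n$ on $\mathbb R$, with $n>2$ and $\epsilon=0$.*

1. *If $x_t\to0$ and $k_t$ is bounded, then $h_t/r^t$ has a positive finite limit, $x_t=O(q^t)$ and $p_t=O(q^{(n-1)t})$.*
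2. *If $\beta-\rho\bar k>q^n$, the initial states with $x_t\to0$ and $\limsup k_t\le\bar k$ form a null set.*

*Proof sketch.* One update has Jacobian determinant $\beta_2(\beta-\rho k_t)$. Convergent trajectories must fit into boxes whose volume shrinks by the factor $\beta_2q^n$ per step. See Appendix A.1. ∎

For Adam, almost no trajectory settles when $b>1$. For $\rho>0$, a trajectory can obtain the missing contraction by sustaining a small positive sharpness. We next show that NAdam does so.

## 3 Core–wall landscape and its damping mechanism

**Definition 3 (Core–wall loss).** Let $\omega$ be continuous on $[0,\infty)$, with $\omega(R)/R^{n-2}$ positive and nondecreasing for some $n>2$. A convex $C^2$ function $L$ on $\mathbb R^d$ with $L(0)=0$ is a *core–wall loss* with wall profile $\omega$ if

$$2L\le\langle x,\nabla L\rangle\le NL,\qquad \langle x,\nabla L\rangle\ge|x|^2\omega(|x|),\qquad \|\nabla^2L\|\le\lambda+\Lambda\,\omega(|x|)\tag{3}$$

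for constants $N\ge2$, $\lambda\ge0$ and $\Lambda>0$.

The first condition says that the effective exponent of Tang et al. lies in $[2,N]$ along every ray. The constant $\lambda$ bounds the curvature of the core. The basic example is $\frac\lambda2|x|^2+\frac1n|x|^n$, with $\omega(R)=R^{n-2}$, $N=n$ and $\Lambda=n-1$.

Write $|u|_t^2=u^\top D_tu$ and $D_{-1}=D_0$, and define

$$E_t=L(x_t)+\tfrac12|p_t|_t^2,\qquad K_t=\tfrac12|p_t|_{t-1}^2.$$

Let $R_t$ solve $R_t^2\omega(R_t)=NE_t$, and put $e_t=h_t\omega(R_t)$. This measures the wall sharpness that the current energy can reach. Set $\vartheta=1$ if $d=1$ and $\vartheta=4$ otherwise.

**Lemma 4 (Energy inequality).** *For NAdam on a core–wall loss, if $\lambda_{\max}(D_t\nabla^2L)<1$ on $\{L\le\vartheta E_t\}$, then*

$$L(x_{t+1})+K_{t+1}\le L(x_t)+\tfrac{\beta^2}2|p_t|_t^2-\tfrac12|g_t|_t^2.\tag{4}$$

This is a local form of a classical estimate for Nesterov's method, proved in Appendix A.2. Its last term does not vanish as $\beta\to1$. The difficulty is that the step size may grow geometrically forever, so the energy must fall fast enough to offset that growth.

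**Theorem 5 (Sharpness generated by the wall).** *Run NAdam with any $\beta_1\in(0,1)$ on a core–wall loss. Fix $\kappa\ge1$, let $A=\max\{N^2,\vartheta(N+1)\kappa\Lambda\}$, and suppose that*
$$\max\{e_0,10\Gamma\}\le s\le1/A.$$
*Let $T\le\infty$ be the first time at which $\lambda\|D_t\|>1-As$ or the condition number of $D_t$ exceeds $\kappa$. For every $t<T$, inequality (4) holds and*
$$e_t<(N+1)s,\qquad k_t<\lambda\|D_t\|+As\le1.$$
*If $T=\infty$, then $\limsup e_t\le10(N+1)\Gamma$.*

*Proof sketch.* Add a small multiple of $\langle x_t,p_t-g_t\rangle$ to the energy. The cross term makes the kinetic energy decay, at a cost proportional to $\langle x_t,g_t\rangle$. The last term in (4) pays this cost unless the wall sharpness is already $O(\Gamma)$. See Appendix A.3. ∎

For small $\eta$ we may take $s=10\Gamma$. **The sharpness then exceeds that of the core by at most $O(1-\beta_2)$, whatever the ratio of the two timescales.** In one dimension the condition number is always $1$. There, a stabilizer $\epsilon\ge\eta\delta\lambda/(1-As)$, matched to the core alone, gives $T=\infty$.

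If $\beta_1^4\le\beta_2$, then $\beta^2r\le1$, and (4) makes $L(x_t)+K_t$ nonincreasing. The proof then uses (3) only on $\{L\le\vartheta rE_0\}$. This admits the symmetric confident cross-entropy slices $\sum_jw_j(\cosh(a_jx)-1)$ with $w_j>0$, and the Gaussian model $e^{\sigma^2x^2/2}-1$ of Tang et al. Both are even power series with nonnegative coefficients. They satisfy (3) on bounded sets with $n=4$, $\lambda=L''(0)$ and $\omega(R)=L'(R)/R-\lambda$.

**Corollary 6 (Convergence for every $\beta_1$).** *Let $L$ be convex, $C^2$, homogeneous of degree $n>2$, and positive on $\mathbb R^d\setminus\{0\}$. There is $\bar\beta(L)<1$ such that the following holds for all $\beta_2>\bar\beta$, all $\beta_1\in(0,1)$ and all $\eta>0$. From a nonempty open set of states, NAdam with $\epsilon=0$ has $S_t<3/4$ for every $t$ and $L(x_t)=O(\beta_2^{t/C_R})$.*

Appendix A.4 proves this by controlling the condition number of $D_t$.

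## 4 One-dimensional toy model of NAdam stability

Throughout this section, $L(x)=|x|^n/n$ with $n>2$, and $\epsilon=0$.

**Theorem 7 (The wedge closes).** *Suppose $\Gamma\le1/(10n^2)$. Start NAdam from any $x_0\ne0$ with zero moments and*
$$\eta\,\delta\le\frac{\sqrt\gamma\,|x_0|}{2n^2},$$
*or more generally from any state with $e_0\le n^{-2}$.*

1. *For every $\beta_1$, we have $S_t<3/4$ at all times, and $\limsup k_t\le10n^2\Gamma$.*
2. *If $\beta_1^4\le\beta_2$, then $L(x_t)+K_t$ is nonincreasing and $L(x_t)=O(\beta_2^{t/C_R})$.*
3. *The condition $\beta_1^4\le\beta_2$ holds whenever $\gamma\le C_L\delta$, and hence throughout the wedge (1).*

*Proof sketch.* Apply Theorem 5 with $\lambda=0$ and $A=n^2$. Summing (4) gives convergence, and Lemma 2 gives the rate. See Appendix A.5. ∎

The default $\beta_2=0.999$ satisfies the hypothesis for all $2.1\le n\le12$. This range contains every superquadratic toy exponent and every tabulated wall exponent of Tang et al.

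Inside the wedge the loss oscillates under a decreasing envelope. The next result gives the size of this oscillation in terms of Euler's beta function $B$.

**Theorem 8 (Sharpness of the new phase).** *Fix $C>C_R$ and let $\gamma=C\delta\to0$. For almost every initial state with $e_0\le n^{-2}$ whose NAdam trajectory tends to zero,*

$$\limsup_{t\to\infty}S_t=\left(\frac34\,\frac{B(1/n,\,3/2)}{B(1-1/n,\,3/2)}+o(1)\right)\log b,$$

*with an error uniform over these states. For $C<4$ and small $\gamma$, convergence is automatic by Theorem 7.*

*Proof sketch.* The rescaled iteration is a weakly perturbed nonlinear oscillator. Step-size growth feeds it and curvature damps it, and the two balance at exactly one amplitude. Lemma 2 prevents typical trajectories from staying much smaller. See Appendix A.6. ∎

For $n=4$ the formula reads $\limsup S_t\simeq2.74(\beta_1-\beta_2)$. At $b=1$ Adam ceases to settle, whereas NAdam only begins an oscillation whose sharpness grows linearly with the distance from that line.

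The full Nesterov weight is much more than is needed.

**Theorem 9 (Least extrapolation).**

1. *If $4\rho<\beta_1-\beta_2^{1/C_R}$, almost no trajectory settles.*
2. *For even $n\ge4$ there is $c>0$ such that the following holds whenever $\delta,\rho\le c$ and $\gamma\le c(\delta+\rho)$. A nonempty open set of states settles. Moreover, no trajectory started with zero moments and $\eta\delta\le c\sqrt\gamma\,|x_0|$ ever crosses the threshold.*

*Proof sketch.* Part 1 follows from Lemma 2. For part 2, the undamped map preserves area and has an invariant circle by Moser's twist theorem. Damping creates an inward flux through this circle, and a small deformation turns it into a barrier. See Appendix A.7. ∎

**For even $n$, along any ray $\gamma=C\delta$ with $C>C_R$, the least $\rho$ that permits settling with positive probability is of order $\gamma$.** By (2), this amounts to moving a fraction of order $\gamma\delta$ of the numerator from $m_t$ to $g_t$.

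## 5 The quadratic core at the edge of stability

When $\lambda>0$ and $\epsilon=0$, the step size can grow until the core itself becomes unstable. Theorem 5 does not apply beyond that point. For an even loss, the simplest alternative to spiking is the two-cycle

$$x_t=(-1)^t\bar x,\qquad \bar x=\eta\delta/k_c,$$

on which the loss is constant. The same cycle exists on $|x|^n/n$ with $S_t=n-1$, so some restriction on the initial state in Theorem 7 is necessary.

**Theorem 10 (Stability of the two-cycle).** *Consider NAdam with $\epsilon=0$.*

1. *On $L(x)=x^2/2$, the two-cycle is locally exponentially attracting for every $\beta_1\in(0,1)$ and every $\beta_2\in[3/5,1)$.*
2. *On $L(x)=e^{\sigma^2x^2/2}-1$, with $\sigma$ and $\eta$ fixed and $\delta,\gamma\to0$, its stability boundary is*
$$\gamma=\Big(\frac{27}4+o(1)\Big)(\sigma\eta)^2\delta^2.$$
*The cycle is attracting above this curve and unstable below it.*

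*Proof sketch.* The linearization depends on the loss only through $\nu=\bar xL''(\bar x)/L'(\bar x)$. Near $(\beta_1,\beta_2,\nu)=(1,1,1)$, the Jury conditions reduce at leading order to $\gamma>12(\nu-1)$. See Appendix A.8. ∎

Unlike (1), this boundary depends on the ratio of the learning rate to the core width $1/\sigma$.

## 6 Conclusion and outlook

The memory timescales and the wall exponent do not by themselves determine the spiky wedge. With all three unchanged, Nesterov extrapolation replaces the wedge by exponential convergence at sharpness $O(1-\beta_2)$. These results concern deterministic convex models. They do not show that NAdam avoids spikes in neural networks, where the core can still become unstable.

Three problems remain open.

1. Does the two-cycle of Theorem 10 attract typical trajectories, including those that begin with a large spike?
2. In several dimensions, when does the condition number of $D_t$ remain bounded from zero moments?
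3. In networks trained with NAdam, does the measured spike boundary move with the learning rate, as Theorem 10 suggests?

## 7 Related work

**Phase diagrams and degenerate minima.** Ma et al. (2022) identified spiking, oscillating and divergent regimes of Adam. Bai et al. (2026) found the boundary $b=1$ and the rate $q^t$ for even $n$. Tang et al. (2026) treated real $n$ and introduced the wedge (1) and the core–wall description. Our rescaling and the self-decay argument in Lemma 2 follow these two papers.

**Edge of stability.** The frozen thresholds appear in Cohen et al. (2021, 2022). Bock and Weiß (2019) analyzed two-cycles of Adam. Regis and Chewi (2026) modeled oscillations at the edge by a continuous flow. Fong and Yang (2026) proved that Adam is driven toward the edge on quadratics. Theorem 7 gives the opposite behavior for NAdam on a pure wall.

**Curvature-driven damping.** Hessian damping was studied by Alvarez et al. (2002). Shi et al. (2022) identified it as the term that separates Nesterov's method from the heavy ball. Inequality (4) belongs to the tradition of Nesterov (1983) and Lessard et al. (2016). Position–velocity cross terms are also standard, and Aujol et al. (2019) used them to obtain polynomial rates on flat losses. Here these tools control an adaptive step size that grows without bound. The condition $\beta_1^4\le\beta_2$ is the discrete counterpart of the energy conditions of Belotto da Silva and Gazeau (2020) and Barakat and Bianchi (2021).

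**Invariant circles.** Theorem 9 uses the small-twist theorem of Moser (1962). Simó (1982) applied twist arguments to degenerate fixed points of the kind that arises here.

## A Proofs

When $\epsilon=0$, each coordinate obeys

$$\frac{D_{t,ii}^2}{D_{t-1,ii}^2}=r^2(1-\zeta_{t,i}),\qquad \zeta_{t,i}=\frac{\gamma g_{t,i}^2}{v_{t,i}}=\frac{\gamma\,(D_{t,ii}g_{t,i})^2}{(\eta\delta)^2}.\tag{5}$$

### A.1 Proof of Lemma 2

*Part 1.* Since $h_tg_t=k_tx_t/(n-1)$, we have $\zeta_t=O(x_t^2)\to0$. Hence $h_t/h_{t-1}\to r$. Bounded sharpness gives $x_t=O(h_t^{-a})$, so $x_t$ decays geometrically and $\sum\zeta_t<\infty$.

By (5), $h_t/r^t$ has a positive finite limit. Thus $x_t=O(q^t)$ and $v_t=O(\beta_2^t)$. Both $g_t$ and $(x_t-x_{t+1})/h_t$ are $O(q^{(n-1)t})$. Since $1-\rho\delta/\beta\ge\beta>0$, equation (2) gives the same bound for $p_t$.

*Part 2.* Factor one update as

$$(x_t,p_t,v_t)\mapsto(x_{t+1},p_t,v_t)\mapsto(x_{t+1},p_{t+1},v_{t+1}).$$

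The Jacobian determinants are $1-\rho k_t/\beta$ and $\beta\beta_2$. The update is $C^1$ and its determinant vanishes only on a null set, so preimages of null sets are null.

Choose $k'>\bar k$ with $\beta-\rho k'>q^n$. For fixed $(p,v)$, the set $\{x:k\le k'\}$ is an interval on which the first map is strictly increasing. The second map is injective. The update is therefore injective on $\{k\le k'\}$.

For integers $T$ and $M$, let $Z_{T,M}$ be the set of time-$T$ states whose trajectories satisfy

$$k_t\le k',\qquad|x_t|\le Mq^t,\qquad|p_t|\le Mq^{(n-1)t},\qquad v_t\le M\beta_2^t\qquad(t\ge T).$$

A change of variables gives

$$\operatorname{vol}(Z_{T,M})\,[\beta_2(\beta-\rho k')]^{t-T}\le4M^3(\beta_2q^n)^t.$$

Letting $t\to\infty$ shows that $Z_{T,M}$ is null. By part 1, the preimages of these countably many sets cover the initial states in question. ∎

### A.2 Proof of Lemma 4

A linear change of variables reduces to $D_t=I$. Drop the index $t$ and put $w=\beta p$, $x'=x-g-w$ and $g'=\nabla L(x')$. The case $E=0$ is trivial, so assume $E>0$. Let

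$$Q(y)=L(x)+\langle g,y-x\rangle+\tfrac12|y-x|^2.$$

Whenever $L\le Q$ at $y=x-g+u$, convexity at $x'$ gives

$$L(x')+\langle g',u+w\rangle\le L(x)-\tfrac12|g|^2+\tfrac12|u|^2.\tag{6}$$

Since $p_{t+1}=w+g'$, the choice $u=g'$ yields (4). It remains to justify that choice.

If $d=1$, continue $L$ along its tangent lines outside the interval $\{L\le E\}$. The extension is convex with a $1$-Lipschitz derivative, so it lies below $Q$ everywhere. Thus (4) holds for the extension. This places $x'$ in the interval, where the extension and its derivative agree with $L$.

For general $d$, we first note that $L\le Q$ on the ball $\{Q\le4E\}$. Along a segment from $x$ in this ball, Taylor's formula gives $L\le Q\le4E$ up to the first exit from the open set $\{\nabla^2L\prec I\}$. That set contains $\{L\le4E\}$, so there is no exit.

The ball contains $x-g+u$ whenever $|u|\le R:=|w|+\sqrt{2E}$. Suppose $|g'|>R$. Taking $u=Rg'/|g'|$ in (6) gives $R\sqrt{2E}<L(x)+R^2/2$. But

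$$R\sqrt{2E}-R^2/2=E-|w|^2/2\ge L(x),$$

a contradiction. Hence $|g'|\le R$, and $u=g'$ is allowed. ∎

### A.3 Proof of Theorem 5

Set $\mu=2\Gamma$. Then

$$5\mu\le s,\qquad \mu\le\frac1{5N^2}\le\frac1{20},\qquad r\le r^\alpha=1+\frac\mu2.$$

Define the increasing function $\mathcal E$ by $\mathcal E(\omega(R))=R^2\omega(R)$, so that $e_t=h_t\mathcal E^{-1}(NE_t)$. Definition 3 gives

$$\mathcal E(\omega(|x|))\le NL(x),\qquad c\,\mathcal E(y)\le\mathcal E(cy)\le c^\alpha\mathcal E(y)\quad(c\ge1).\tag{7}$$

Put

$$V_t=L(x_t)+K_t+\mu\langle x_t,p_t-g_t\rangle,\qquad W_t=\frac{\max(V_t,0)}{\mathcal E(s/h_{t-1})}.$$

We prove $W_t\le1$ by induction.

*Step 1: initialization.* Let $\mathcal E_0=\mathcal E(s/h_0)$. From $e_0\le s$ and (7),

$$E_0\le\mathcal E_0/N,\qquad |x_0|^2/h_0\le\mathcal E_0/s,\qquad h_0|p_0|^2\le2\mathcal E_0/N.$$

Hence $V_0\le\mathcal E_0\big(1/N+\mu\sqrt{2/(Ns)}\big)\le\mathcal E_0$.

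*Step 2: $W_t\le1$ bounds the sharpness.* Write $h=h_{t-1}$, $E'=L(x_t)+K_t$ and $e'=h\,\mathcal E^{-1}(NE')$. Suppose first that $e'>Ns$. By (7), $|x_t|^2/h\le NE'/e'$. Also $h|p_t|^2\le2E'$. Therefore

$$V_t\ge E'\Big(1-N\mu-\mu\sqrt{2N/e'}\Big)\ge E'\Big(1-\frac{1+\sqrt2}{5N}\Big)\ge E'\Big(1-\frac1{2N}\Big).$$

It follows that $NE'\le(N+\frac23)\mathcal E(s/h)$, and (7) gives $e'\le(N+\frac23)s$. This bound also holds trivially if $e'\le Ns$. Since $E_t\le rE'$ and $h_t\le rh$,

$$e_t\le r^2e'<(N+1)s.$$

On $\{L\le\vartheta E_t\}$, (7) gives $\omega(|x|)\le\vartheta e_t/h_t$. For $t<T$, we therefore have on that set

$$\|D_t\|\,\|\nabla^2L\|\le\lambda\|D_t\|+\vartheta\kappa\Lambda e_t<\lambda\|D_t\|+As\le1.$$

This bounds $k_t$ and makes Lemma 4 applicable.

*Step 3: decay of $V_t$.* For NAdam, (2) gives

$$\langle x_{t+1},p_{t+1}-g_{t+1}\rangle=\beta\langle x_t,p_t\rangle-\beta^2|p_t|_t^2-\beta\,g_t^\top D_tp_t.$$

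Add $\mu$ times this identity to (4), and use

$$-\mu\beta\,g_t^\top D_tp_t\le\tfrac18|g_t|_t^2+2\mu^2\beta^2|p_t|_t^2,\qquad (1-2\mu+4\mu^2)\,r\le1-\tfrac54\mu.$$

We obtain

$$V_{t+1}\le L(x_t)-\tfrac38h_t|g_t|^2+(1-\tfrac54\mu)\beta^2K_t+\mu\beta\langle x_t,p_t\rangle.$$

Now subtract $(1-\mu)V_t$ and use $2L\le\langle x,\nabla L\rangle$:

$$V_{t+1}-(1-\mu)V_t\le\tfrac32\mu|x_t||g_t|-\tfrac38h_t|g_t|^2-c_\beta K_t+\mu(\beta-1+\mu)\langle x_t,p_t\rangle,$$

where $c_\beta=(1-\mu)(1-\beta^2)+\mu\beta^2/4$.

We claim that $(\beta-1+\mu)^2\le c_\beta$. If $\beta\le1-\mu$, this follows from $0\le1-\mu-\beta\le(1-\mu)(1-\beta)$. Otherwise the square is at most $\mu^2\le\mu/4\le c_\beta$.

Since $|p_t|^2\le2K_t/h_{t-1}$, the last two terms sum to at most $\mu^2|x_t|^2/(2h_{t-1})$. For $x_t\ne0$, put $u=h_t|g_t|/(\mu|x_t|)$. Then

$$V_{t+1}-(1-\mu)V_t\le\frac{\mu^2|x_t|^2}{h_t}\Big(\frac r2+\frac32u-\frac38u^2\Big).$$

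The bracket is always below $5/2$, and it is negative for $u\ge5$. If $u<5$, then $\omega(|x_t|)\le|g_t|/|x_t|<5\mu/h_t$, so $5\mu|x_t|^2/h_t\le\mathcal E(5\mu/h_t)$. In every case, including $x_t=0$,

$$V_{t+1}\le(1-\mu)V_t+\tfrac\mu2\,\mathcal E(5\mu/h_t).\tag{8}$$

*Step 4: closing the induction.* By (7), $\mathcal E(s/h_{t-1})\le(1+\mu/2)\,\mathcal E(s/h_t)$. Dividing (8) by $\mathcal E(s/h_t)$ gives

$$W_{t+1}\le(1-\mu/2)W_t+\mu/2\le1.$$

If $T=\infty$, the same linear recurrence holds when $W_t$ is defined with $5\mu$ in place of $s$. That version of $W_t$ thus has limit superior at most $1$. By (7), for every $s'>5\mu$ we eventually have $V_t\le\mathcal E(s'/h_{t-1})$. Step 2 then gives $\limsup e_t\le5(N+1)\mu=10(N+1)\Gamma$. ∎

### A.4 Proof of Corollary 6

By homogeneity, $L$ satisfies (3) with $N=n$, $\lambda=0$ and $\omega$ a multiple of $R^{n-2}$. Take $\kappa=2$ and $s=1/A$, and choose $\bar\beta$ so that $10\Gamma\le s$.

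Consider the states for which $e_0<s$, the condition number of $D_0$ is below $\sqrt2$, and $h_0>\bar h$, where $\bar h$ is a large constant. This set is open. It contains the states with $x_0=m_{-1}=0$ and small equal second moments.

Let $\zeta_t=\max_i\zeta_{t,i}$. We show by induction that $\prod_{j=1}^t(1-\zeta_j)\ge1/2$. If this holds through time $t-1$, then (5) gives $h_j\ge r^jh_0/\sqrt2$ and condition number at most $2$ for all $j\le t-1$. For $1\le j\le t$, Theorem 5 and (4) give $L(x_j)\le E_{j-1}=O(h_{j-1}^{-\alpha})$. Hence

$$\zeta_j=O\big(h_{j-1}^2|x_j|^{2n-2}\big)=O\big(h_{j-1}^{-2a}\big)=O\big(\bar h^{-2a}q^{2j}\big),$$

with constants independent of $t$ and $\bar h$. For large $\bar h$ these terms sum to at most $1/2$, which closes the induction. Thus $T=\infty$ and $L(x_t)=O(r^{-\alpha t})=O(\beta_2^{t/C_R})$. ∎

### A.5 Proof of Theorem 7

From zero moments, $p_0=g_0$ and

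$$y:=h_0|x_0|^{n-2}=\frac{\eta\delta}{\sqrt\gamma\,|x_0|}\le\frac1{2n^2}.$$

Hence $e_0=y(1+ny/2)^{1/\alpha}\le n^{-2}$. Theorem 5 applies with $A=n^2$, $s=n^{-2}$ and $T=\infty$. Since $k_t\le(n-1)e_t$, part 1 follows.

If $\beta^2r\le1$, then (4) gives

$$L(x_{t+1})+K_{t+1}\le L(x_t)+K_t-\tfrac12h_tg_t^2.$$

The iterates are therefore bounded, as are $g_t$ and $v_t$. Thus $h_t$ is bounded away from zero. Summation gives $\sum g_t^2<\infty$, so $x_t\to0$. Lemma 2 supplies the rate in part 2.

For part 3, let $\delta_0=\gamma/C_L\le\delta$. We have $\delta_0\le\gamma/C_R\le\Gamma\le1/(10n^2)$, so $6\delta_0\le8/(3n-4)=4-C_L$. Therefore

$$1-\beta_1^4\ge1-(1-\delta_0)^4\ge(4-6\delta_0)\delta_0\ge C_L\delta_0=\gamma.\qquad∎$$

### A.6 Proof of Theorem 8

Let $\phi(X)=|X|^{n-2}X$ and $(X_t,P_t)=(h_t^ax_t,\,h_t^{1+a}p_t)$. For any $\rho$, equation (2) becomes

$$(X_{t+1},P_{t+1})=\Delta_{\ell_t}F(X_t,P_t),\qquad \ell_t=h_{t+1}/h_t\le r.\tag{9}$$

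Here $\Delta_\ell(X,P)=(\ell^aX,\ell^{1+a}P)$, and $F(X,P)=(X',P')$ is given by

$$X'=X-\Big(1-\frac{\rho\delta}\beta\Big)P-\frac\rho\beta\phi(X),\qquad P'=\beta P+\phi(X').$$

Now take $\rho=\beta$. Put $\tau^2=\log b$, which is comparable to $\gamma$ on the given ray, and rescale by

$$X=\tau^{2a}\xi,\qquad P=\tau^{2a+1}\pi,\qquad H=\tfrac1n|\xi|^n+\tfrac12\pi^2.\tag{10}$$

Then $k_t=\tau^2\phi'(\xi_t)$ and $e_t=\tau^2(nH_t)^{1/\alpha}$.

By Theorem 5, eventually $H_t\le H_+$ for a constant $H_+$ independent of $\tau$. Since $b(1-\tau^2/2)>1$, Lemma 2 applies with $\bar k=\tau^2/2$. Almost every convergent trajectory therefore has $\phi'(\xi_t)>1/2$ infinitely often. At those times $H_t\ge H_->0$, with $H_-$ independent of $\tau$.

Lemma 2 also gives $\ell_t\to r$, so we restrict to times after which $|\ell_t-r|\le\tau^3$. Let $A_1=a\log r/\tau^2$ and $A_2=1-A_1$, both bounded. Uniformly on compact sets,

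$$\begin{aligned}\xi_{t+1}&=\xi-\tau\pi+\tau^2(A_1\xi-\phi)+o(\tau^2),\\ \pi_{t+1}&=\pi+\tau\phi+\tau^2(A_2\pi-\phi'\pi)+o(\tau^2),\end{aligned}$$

where the right sides are evaluated at time $t$. Consequently,

$$H_{t+1}-H_t=\tau^2\big(A_1\xi\phi+A_2\pi^2-\tfrac12\phi^2-\tfrac12\phi'\pi^2\big)+o(\tau^2).\tag{11}$$

The flow $\dot\xi=-\pi$, $\dot\pi=\phi(\xi)$ is periodic on each positive level of $H$, with period $\Theta(H)$. By Gronwall's inequality, the iterates follow it to within $O(\tau)$ during a block of $\lceil\Theta(H)/\tau\rceil$ steps, uniformly on compact annuli.

Integrating the derivatives of $\xi\pi$ and $\phi\pi$ over one period gives $\oint\xi\phi=\oint\pi^2$ and $\oint\phi^2=\oint\phi'\pi^2$. Summing (11) over a block therefore changes $H$ by $\tau(\Phi(H)+o(1))$, where

$$\Phi(H)=\oint\pi^2(1-\phi')\,dt=4\int_0^{\bar\xi}\sqrt{\tfrac2n(\bar\xi^n-\xi^n)}\,\big(1-(n-1)\xi^{n-2}\big)\,d\xi$$

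and $\bar\xi=(nH)^{1/n}$. This is a positive multiple of

$$B(1/n,3/2)-\phi'(\bar\xi)\,B(1-1/n,3/2).$$

Thus $\Phi$ has a unique positive zero $H_*$, and it is positive below $H_*$ and negative above.

Start the blocks at a late time with $H_t\in[H_-,H_+]$. Outside any fixed neighborhood of $H_*$, and for small $\tau$, each block moves $H$ toward $H_*$ by at least a constant times $\tau$. Within a block, $H$ varies by $O(\tau)$. Hence $\limsup_t|H_t-H_*|=o(1)$.

Every block passes within $O(\tau)$ of a turning point of the flow, so

$$\limsup_t\frac{k_t}{\tau^2}=\frac{B(1/n,3/2)}{B(1-1/n,3/2)}+o(1).$$

Dividing by $k_c=4/3+o(1)$ completes the proof. ∎

### A.7 Proof of Theorem 9

A settling trajectory has $\limsup k_t\le k_c<4$. Part 1 is therefore Lemma 2 with $\bar k=4$.

For part 2 we use the small-twist theorem (Moser, 1962) in the following form. Consider maps of a compact annulus,

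$$(\psi,I)\mapsto\big(\psi+\tau(\Omega(I)+f),\ I+\tau g\big),\qquad 0<\tau\le1,$$

where $\Omega$ is smooth with $\Omega'\ne0$, and every simple closed curve around the annulus meets its image. Given $j$ and a tolerance, suppose $f$ and $g$ are small enough in a suitable $C^l$ norm, with a bound independent of $\tau$. Then there is an invariant $C^j$ curve within that tolerance, in $C^j$, of a circle $I=\text{const}$. On this curve the map is $C^j$-conjugate to an irrational rotation.

*Step 1: an invariant circle.* Let $F_0$ be the map $F$ of (9) at $\delta=\rho=0$. In the coordinates (10), with $\tau$ now a free small parameter, it reads

$$\xi'=\xi-\tau\pi,\qquad\pi'=\pi+\tau\phi(\xi').$$

For even $n$ this differs from the time-$\tau$ flow of $H$ by $O(\tau^2)$ in every $C^l$ norm on $\{1\le H\le2\}$. The frequency of the flow is proportional to $H^{1/2-1/n}$, so the twist condition holds in action–angle coordinates. The intersection property holds because $F_0$ is an area-preserving diffeomorphism of the plane that fixes the origin.

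Fix a small $\tau$. We obtain an invariant $C^3$ curve, $C^1$-close in the coordinates (10) to a level set of $H$. It bounds a closed disc $\mathcal D$ on which $\phi'(X)<1$. The generator $aX\partial_X+(1+a)P\partial_P$ of the dilations has the same form in those coordinates and strictly increases $H$. It therefore points strictly outward along $\partial\mathcal D$.

*Step 2: the flux.* Parametrize the curve by $\psi\in\mathbb R/\mathbb Z$ so that $F_0$ acts as $\psi\mapsto\psi+\psi_0$, with $\psi_0$ irrational. Extend $\psi$ to $C^2$ coordinates $(\psi,I)$ with $I=0$ on the curve, $I>0$ outside, and unit area density on the curve. Area preservation gives $\partial I'/\partial I=1$ for $F_0$ at $I=0$. Thus $F$ has the expansion

$$\begin{aligned}\psi'&=\psi+\psi_0+O(|I|+\delta+\rho),\\ I'&=I+\delta f_1(\psi)+\rho f_2(\psi)+O(I^2+\delta^2+\rho^2),\end{aligned}$$

with $f_1$ and $f_2$ continuous.

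For small $\delta$ and $\rho$, the map $F$ is injective near $\mathcal D$, with determinant $1-\delta-\rho\phi'(X)$. Computing the area of $F(\mathcal D)$ to first order gives

$$\int f_1\,d\psi=-\operatorname{area}(\mathcal D)<0,\qquad\int f_2\,d\psi=-\int_{\mathcal D}\phi'(X)\,dX\,dP<0.$$

*Step 3: a trapping region.* Approximate each $f_i$ uniformly by a trigonometric polynomial. Since $\psi_0$ is irrational, each nonconstant Fourier mode has the form $u(\psi+\psi_0)-u(\psi)$. Hence there are trigonometric polynomials $u_1,u_2$ and a constant $c_0>0$ with

$$f_i(\psi)+u_i(\psi)-u_i(\psi+\psi_0)\le-c_0.$$

Let $\mathcal D'$ be the disc bounded by $I=\delta u_1(\psi)+\rho u_2(\psi)$. The dilation $\Delta_r$ moves points by $O(\gamma)$. On the image of $\partial\mathcal D'$ under $\Delta_rF$, we therefore have

$$I-\delta u_1(\psi)-\rho u_2(\psi)\le-c_0(\delta+\rho)+O\big((\delta+\rho)^2+\gamma\big)<0$$

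when $c$ is small. Injectivity and the Jordan curve theorem give $\Delta_rF(\mathcal D')\subset\mathcal D'$.

The dilation field still points outward on $\partial\mathcal D'$, so $\Delta_\ell\mathcal D'\subset\mathcal D'$ for $\ell\le1$. It follows that $\Delta_\ell F(\mathcal D')\subset\mathcal D'$ for every $\ell\le r$. By (9), a trajectory starting in $\mathcal D'$ stays there and has $k_t<1$.

*Step 4: initialization and convergence.* The disc $\mathcal D'$ contains a fixed neighborhood of the origin. Zero moments give $|X_0|^{n-2}=\eta\delta/(\sqrt\gamma\,|x_0|)$ and $P_0=\phi(X_0)$. This point lies in $\mathcal D'$ once $c$ is small enough.

The inclusion $\Delta_rF(\mathcal D')\subset\mathcal D'$ also gives $h_{t-1}|x_t|^{n-2}=O(1)$. Hence $\zeta_t=O(h_{t-1}^{-2a})$ in (5). If $h_0$ is large, induction gives $h_t\ge r^{t/2}h_0$, so $x_t\to0$. The states with $(X_0,P_0)$ interior to $\mathcal D'$ and $h_0$ large form a nonempty open set. ∎

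### A.8 Proof of Theorem 10

On the cycle, $p_t=(-1)^tL'(\bar x)/(1+\beta)$ and $v_t=L'(\bar x)^2$. Let $\xi_t$, $\pi_t$ and $y_t$ be the relative perturbations of $x_t$, $p_t$ and $\sqrt{v_t}$. With $\nu=\bar xL''(\bar x)/L'(\bar x)$, linearization gives

$$\pi_t=-\beta\pi_{t-1}+(1+\beta)\nu\xi_t,\qquad y_t=\beta_2y_{t-1}+\gamma\nu\xi_t,$$

$$\xi_{t+1}+\xi_t=\frac{2\beta\pi_t+2(1+\beta)\nu\xi_t}{1+2\beta}-2y_t.$$

With $w=\nu k_c-1$, the characteristic polynomial is

$$\chi(z)=(z-\beta_2)\big(z^2-(1+\beta)wz-\beta w\big)+2\gamma\nu z(z+\beta)=z^3+a_2z^2+a_1z+a_0.$$

Let $J=1-a_0^2-a_1+a_0a_2$. By the Jury criterion, all roots lie in the open unit disc exactly when

$$\chi(1)>0,\qquad\chi(-1)<0,\qquad0<J<2(1-a_0^2).$$

If $J<0$, some root lies outside the closed disc. Direct substitution gives $\chi(1)=2\gamma(1+\beta)>0$ for every $\nu$.

*Part 1.* Here $\nu=1$. Put $\theta=\beta/(1+2\beta)<1/3$. Then $a_0=\theta\beta_2$ and

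$$\chi(-1)=-2(1+\beta_2)(1-\theta)+2\gamma\delta,\qquad J=\gamma\big[1+\theta-2\beta+\beta_2\theta(3+\theta)\big].\tag{12}$$

For $\beta_2\ge3/5$ we have $\chi(-1)<0$ and $J<1<2(1-a_0^2)$. Since $\beta\le3\theta$, the bracket in (12) is at least

$$1-\tfrac{16}5\theta+\tfrac35\theta^2=(1-3\theta)(1-\theta/5)>0.$$

All the Jury conditions therefore hold.

*Part 2.* Here

$$\nu-1=\sigma^2\bar x^2=\big(\tfrac9{16}+o(1)\big)(\sigma\eta\delta)^2.$$

Near $(\beta,\gamma,\nu)=(1,0,1)$, the conditions $\chi(-1)<0$ and $J<2(1-a_0^2)$ hold by continuity. Stability is therefore decided by the sign of $J$. At $\gamma=0$,

$$J=-2(1+\beta)(1+\beta w)(\nu-1).$$

The function $J$ is smooth, and it vanishes at $\gamma=0$, $\nu=1$ for every $\beta$. Combining this expression with (12) gives

$$J=\big(\tfrac49+o(1)\big)\gamma-\big(\tfrac{16}3+o(1)\big)(\nu-1).$$

Its sign changes at $\gamma=(12+o(1))(\nu-1)=\big(\tfrac{27}4+o(1)\big)(\sigma\eta\delta)^2$. ∎
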